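\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{DEF}{Definition}
\newtheorem{OBS}{Observation}
\newtheorem{THE}{Theorem}

\newcommand{\cn}{\mathrm{Cn}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\prem}{\mathbin{\perp\!\!\!\perp}}
\newcommand{\crem}{\mathbin{\angle}}
\newcommand{\psum}{\mathbin{\bowtie}}
\newcommand{\cco}{\div_c}
\newcommand{\pco}{\div_p}
\newcommand{\pex}{\dotplus}

\begin{document}

\title{\textbf{A short proof of the representation theorems for choice revision on belief bases}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Zhang axiomatized two constructions of choice revision on belief bases: the internal one, for consistent bases and finite inputs, and the external one, for arbitrary bases and inputs. We give a short, self-contained proof of both theorems under the original assumptions on the logic (supraclassicality, compactness and deduction). One criterion supplies the contraction step of both constructions, and one formula supplies the expansion step of both. The proof also covers the two supplementary clauses on unified operators. The external clause is false as originally stated. We give a counterexample and prove the clause with its postulate restricted to consistent outcomes.
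\end{abstract}

\section{Introduction}

In choice revision \cite{F88}, an agent receives a set of sentences and has to accept at least one of them. This departs from AGM revision \cite{AGM} in two ways: the input may contain many sentences, and part of it may be turned down.

For belief bases, \cite{Z18} gave two constructions, modelled on those of \cite{H93}. An \emph{internal} choice revision first makes room by a contraction and then adds part of the input. An \emph{external} one takes these steps in the opposite order. The main results of that paper, its Theorems 4 and 5, characterize the two constructions by postulates, the internal one for consistent bases and finite inputs only. Each theorem has a second clause on \emph{unified} operators, whose selections depend only on the available alternatives.

We know of no other proof of these theorems. A different model of choice revision, on belief sets, is developed in \cite{Z19}, and \cite{GMR} gives an abstract semantics that covers multiple change on belief sets. For further work on non-prioritized multiple revision, see \cite{R21}. The adding step, called partial expansion, is studied by \cite{GRR}, who report an incompatibility among its original postulates. We do not rely on that axiomatization.

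The original proofs treat the two theorems separately. They build and check four selection functions, with the help of a series of auxiliary results and derived postulates. Two remarks remove most of this work. First, both theorems ask whether a list of prescribed values is realized by some contraction. We answer this once, for an arbitrary list, and the conditions in the answer translate into the postulates. The unified case is obtained by deleting one condition from the definition of the selection function. Secondly, for every operator $*$ that satisfies the three postulates common to both theorems, $K\cup(K*A)$ is a partial expansion. This formula is Zhang's in the external case. It also serves in the internal case, although the expansion there comes last, so no second construction is needed.

The underlying techniques are classical. Selecting the remainders that include the intended outcome goes back to \cite{AGM}, and the use of relevance, uniformity and redundancy for bases to \cite{H93}. The extension of sets to remainders is due to \cite{AM81}, and \cite{HW02} showed that such arguments need little beyond compactness and monotonicity. The reduction of finite choice contraction to a single sentence is in \cite{FH94}. Identities (\ref{int}) and (\ref{ext}) below, and the substance of Observation~\ref{exp}, are in \cite{Z18} (Observations 4, 7 and 9 and Theorem 3), and our treatment of redundancy streamlines the one given there. None of these results is assumed here: we argue from the definitions and Zorn's lemma.

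We prove both clauses of the internal theorem and the first clause of the external theorem exactly as they stand. The second external clause has to be amended, because no external choice revision satisfies its postulate (Example 1). It becomes true when the postulate is confined to consistent outcomes.

Section~\ref{prel} fixes notation. Section~\ref{tools} establishes the facts about contraction and expansion, Section~\ref{main} states the two theorems, and Section~\ref{concl} sums up. The appendix derives the theorems from Section~\ref{tools}.

\section{Preliminaries}\label{prel}

The setting is that of \cite{Z18}. We have a propositional language $\mathcal L$ with a tautology $\top$ and a contradiction $\bot$. Its Tarskian consequence operation $\cn$ is supraclassical and compact and has the deduction property. A belief base is any subset of $\mathcal L$, and it is \emph{consistent} iff it does not imply $\bot$. We write $X\vdash D$ when some member of $D$ lies in $\cn(X)$, and $X\Vdash D$ when all do. We write $A\equiv\{\bot\}$ when $A$ is non-empty and each of its members is inconsistent. Braces around singletons may be dropped, and $\bigvee\emptyset=\bot$. For a family $\F$ of sets, $\max\F$ is the set of its inclusion-maximal members.

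\begin{DEF}[\cite{H93,FH94,Z18}]
The package remainder set, the choice remainder set and the partial sum set are, respectively,
\begin{align*}
K\prem D&=\max\{X\subseteq K\mid X\nvdash D\},\\
K\crem D&=\max\{X\subseteq K\mid X\nVdash D\},\\
K\psum A&=\{X\mid K\subseteq X\subseteq K\cup A\text{ and }X\cap A\neq\emptyset\}.
\end{align*}
For $A\neq\emptyset$, the negation set $n(A)$ consists of all $\neg\psi_1\vee\dots\vee\neg\psi_m$ with $m\geq1$ and $\psi_1,\dots,\psi_m\in A$. Moreover, $n(\emptyset)=\{\top\}$.
\end{DEF}

\begin{DEF}[\cite{H93,FH94,Z18}]
A selection function $\gamma$ assigns to each base $K$ and non-empty family $\Y$ of bases a non-empty subfamily $\gamma(K,\Y)$ of $\Y$, and has $\gamma(K,\emptyset)=\{K\}$. Package contractions, choice contractions and partial expansions are the operators given, for some selection function $\gamma$, by
\begin{gather*}
K\pco D=\bigcap\gamma(K,K\prem D),\qquad K\cco D=\bigcap\gamma(K,K\crem D),\\
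K\pex A=\bigcup\gamma(K,K\psum A).
\end{gather*}
Such an operator is unified iff it takes equal values at arguments with the same non-empty remainder set (for $\pex$, partial sum set). A partial expansion is consistency-preserving iff $K\pex A$ is consistent whenever $K\psum A$ has a consistent member.
\end{DEF}

\section{Tools for characterizing choice revision}\label{tools}

\subsection{Package contraction and choice contraction}

Both kinds of contraction can be handled through the families
\[[S,C]=\{X\subseteq S\mid X\cup C\text{ is consistent}\}.\]
Such a family $\F$ is closed under subsets and, by compactness, under unions of non-empty chains. By Zorn's lemma, \emph{every member of $\F$ extends to a maximal member}. In particular, $\max\F$ determines $\F$.

\begin{OBS}\label{dict}
If $A$ is finite, then $K\crem n(A)=\max[K,\bigvee A]$. If $A$ is non-empty, then $K\prem n(A)=\max[K,A]$. Finally, $K\prem n(\emptyset)=\emptyset$.
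\end{OBS}

\begin{proof}[Proof for Observation \ref{dict}]
We have $X\Vdash n(A)$ iff $X\vdash\neg\psi$ for all $\psi\in A$. For finite $A$, this says that $X\cup\{\bigvee A\}$ is inconsistent. For non-empty $A$, compactness and deduction show that $X\vdash n(A)$ iff $X\cup A$ is inconsistent. The last claim holds since every set implies $\top$.
\end{proof}

The next observation tells us which lists of values a contraction can take.

\begin{OBS}\label{con}
Fix one of the two kinds of contraction. For each $i$ in an index set, let $R_i\subseteq S_i$, and suppose that the remainder set of $S_i$ by $D_i$ is $\max\F_i$, where $\F_i=[S_i,C_i]$. Some contraction of that kind satisfies $S_i\div D_i=R_i$ for all $i$ iff, for all $i$ and $j$:
\begin{enumerate}
\item[(a)] if $\F_i\neq\emptyset$, then $R_i\in\F_i$;
\item[(b)] if $\varphi\in S_i\setminus R_i$, then some $X\in\F_i$ has $R_i\subseteq X$ and $X\cup\{\varphi\}\notin\F_i$;
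\item[(c)] if $S_i=S_j$ and $\F_i=\F_j$, then $R_i=R_j$.
\end{enumerate}
The contraction can be taken unified iff, in addition:
\begin{enumerate}
\item[(d)] if $\F_i=\F_j\neq\emptyset$, then $R_i=R_j$.
\end{enumerate}
\end{OBS}

\begin{proof}[Proof for Observation \ref{con}]
\emph{From left to right:} If $\F_i=\emptyset$, then $R_i=S_i$, so (a) and (b) are vacuous. Otherwise $R_i$ is the intersection of the selected maximal members of $\F_i$. This gives (a), and for (b) we take as $X$ a selected member that omits $\varphi$. Condition (c), and (d) in the unified case, hold by definition.

\emph{From right to left:} Put $\gamma(S,\emptyset)=\{S\}$ and, for $\Y\neq\emptyset$,
\[\gamma(S,\Y)=\{M\in\Y\mid R_i\subseteq M\text{ for all $i$ with }S_i=S\text{ and }\max\F_i=\Y\}.\]
If there is no such $i$, this is $\Y$. Otherwise all such $i$ have the same $\F_i$, and so by (c) the same $R_i$. By (a), $R_i$ extends to a member of $\Y$. Thus $\gamma$ is a selection function. For $\F_i\neq\emptyset$, it selects exactly the maximal members that include $R_i$. Given $\varphi\in S_i\setminus R_i$, extend the set $X$ of (b) to a maximal member. That member is selected and omits $\varphi$, so $S_i\div D_i=R_i$. For $\F_i=\emptyset$, (b) forces $R_i=S_i=S_i\div D_i$.

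If (d) holds, delete ``$S_i=S$'' from the displayed formula and use (d) in place of (c). The selection from a non-empty family is then independent of $S$, so the contraction is unified.
\end{proof}

\subsection{Partial expansion}

Below, $*$ is a binary operator on sets of sentences. Its domain consists either of all pairs $(K,A)$, or of those with $K$ consistent and $A$ finite, and postulates are required on that domain. The two theorems share three postulates:
\begin{enumerate}
\item[] $K*A\subseteq K\cup A$ (\textbf{inclusion}).
\item[] If $A\neq\emptyset$, then $K*A$ meets $A$ (\textbf{success}).
\item[] If $A$ meets $K$ and $A\subseteq B\subseteq K\cup A$, then $K*A=K*B$ (\textbf{coincidence}).
\end{enumerate}

\begin{OBS}\label{exp}\leavevmode
\begin{enumerate}
\item Every partial expansion satisfies $K\subseteq K\pex A$ and these three postulates, and is unified.
\item If $*$ satisfies the three postulates, then some partial expansion satisfies
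\[K\pex A=K\cup(K*A)\]
on the domain of $*$. It can be taken consistency-preserving if, on that domain, $K\cup(K*A)$ is consistent whenever $K\psum A$ has a consistent member.
\end{enumerate}
\end{OBS}

\begin{proof}[Proof for Observation \ref{exp}]
If $A$ meets $K$, then $K\psum A$ consists of all sets between $K$ and $K\cup A$. Otherwise it consists of all these sets except $K$. Hence:
\begin{enumerate}
\item[$(\dagger)$] $K\psum A=K\psum B$ iff either $A=B$, or $A$ and $B$ both meet $K$ and $K\cup A=K\cup B$.
\end{enumerate}

\emph{1.} We have $K\pex\emptyset=K$. For $A\neq\emptyset$, the family $K\psum A$ is non-empty and closed under non-empty unions, so it contains $K\pex A$. This gives $K\subseteq K\pex A$, inclusion and success, and $(\dagger)$ gives coincidence. If $K\psum A$ has just one member, that member is $K\pex A$. If it has more, it contains $K$ or two distinct sets $K\cup\{\psi\}$. Its intersection is then $K$, so it determines both arguments of $\gamma$. Thus $\pex$ is unified.

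\emph{2.} For $(K,A)$ in the domain with $A\neq\emptyset$, put $\gamma(K,K\psum A)=\{K\cup(K*A)\}$. The selected set lies in $K\psum A$ by inclusion and success. There is no ambiguity, since in the second case of $(\dagger)$ coincidence gives $K*A=K*(A\cup B)=K*B$. At every other $(K,\Y)$ with $\Y\neq\emptyset$, select a single member, a consistent one if possible. For $A=\emptyset$, both sides of the required equation are $K$, by inclusion. The last claim follows directly from this choice of $\gamma$.
\end{proof}

\section{Characterizing choice revision}\label{main}

\subsection{Internal choice revision}

\begin{DEF}[\cite{Z18}]
The operator $*$ is an internal choice revision iff, for some choice contraction $\cco$ and consistency-preserving partial expansion $\pex$,
\[K*A=(K\cco n(A))\pex A\]
throughout its domain. It is unified iff $\cco$ and $\pex$ can be taken unified.
\end{DEF}

\begin{THE}[{\cite[Theorem 4]{Z18}}]\label{thint}
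Let $*$ be defined on consistent bases and finite inputs.
\begin{enumerate}
\item It is an internal choice revision iff it satisfies inclusion, success, coincidence and the following:
\begin{enumerate}
\item[] $K*A=(K\cap(K*A))*A$ (\textbf{iteration}).
\item[] If $A\not\equiv\{\bot\}$, then $K*A$ is consistent (\textbf{consistency}).
\item[] If each subset of $K$ is consistent with some member of $A$ just when it is consistent with some member of $B$, then $K\cap(K*A)=K\cap(K*B)$ (\textbf{uniformity}).
\item[] If $\varphi\in K\setminus(K*A)$, then there is $X$ with $K\cap(K*A)\subseteq X\subseteq K$ such that $X$ is consistent with some member of $A$, and $X\cup\{\varphi\}$ with none (\textbf{relevance}).
\end{enumerate}
\item Such an operator is unified iff it also satisfies:
\begin{enumerate}
\item[] If $K\cup Z$ is consistent, $\emptyset\neq A\not\equiv\{\bot\}$, and $\varphi\vdash\neg\psi$ for all $\varphi\in Z$ and $\psi\in A$, then $K*A=(K\cup Z)*A$ (\textbf{redundancy}).
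\end{enumerate}
\end{enumerate}
\end{THE}

Relevance and uniformity are conditions (b) and (c) for the retained part $K\cap(K*A)$ of the base. Iteration is what allows the expansion of Observation~\ref{exp} to finish the revision.

\subsection{External choice revision}

\begin{DEF}[\cite{Z18}]
The operator $*$ is an external choice revision iff, for some package contraction $\pco$ and partial expansion $\pex$,
\[K*A=(K\pex A)\pco n((K\pex A)\setminus K)\]
for all $K$ and $A$. It is unified iff $\pco$ and $\pex$ can be taken unified.
\end{DEF}

For a pair $(K,A)$, write
\[S=K\cup(K*A),\qquad N=(K*A)\setminus K,\]
and similarly $S_i$ and $N_i$ for $(K_i,A_i)$. Thus $N$ is the set of newly accepted sentences. As in \cite{Z18}, capital letters distinguish the external postulates from their internal namesakes.

\begin{THE}[{\cite[Theorem 5]{Z18}, second clause corrected}]\label{thext}
Let $*$ be defined on all bases and all inputs.
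\begin{enumerate}
\item It is an external choice revision iff it satisfies inclusion, success, coincidence and the following:
\begin{enumerate}
\item[] If $A\cap(K*A)\subseteq K$, then $K*A=K$ (\textbf{confirmation}).
\item[] If $N$ is non-empty and consistent, then $K*A$ is consistent (\textbf{Consistency}).
\item[] If $K_1\neq S_1=S_2\neq K_2$ and $[S_1,N_1]=[S_2,N_2]$, then $K_1*A_1=K_2*A_2$ (\textbf{Uniformity}).
\item[] If $\varphi\in K\setminus(K*A)$, then there is a consistent $X$ with $K*A\subseteq X\subseteq S$ such that $X\cup\{\varphi\}$ is inconsistent (\textbf{Relevance}).
\end{enumerate}
\item Such an operator is unified iff it also satisfies:
\begin{enumerate}
\item[] If $K_1*A_1$ and $K_2*A_2$ are both consistent and $[S_1,N_1]=[S_2,N_2]$, then $K_1*A_1=K_2*A_2$ (\textbf{strong Uniformity}).
\end{enumerate}
\end{enumerate}
\end{THE}

In \cite{Z18}, strong Uniformity lacks the proviso that the two outcomes be consistent. The ``if'' half of that version follows from ours. The examples below show that its ``only if'' half is false, and that the proviso is needed for both outcomes.

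\begin{enumerate}
\item[] \textbf{Example 1:} Let $p$ be a variable. Every external choice revision has $\emptyset*\{\bot\}=\{\bot\}$ and $\{p\}*\{\bot\}=\{p,\bot\}$, since $\bot$ must be added and the remainder set is then empty. The outcomes differ, although $[S,N]=\emptyset$ in both cases. So no external choice revision satisfies the unrestricted postulate. Yet unified ones exist: take $\gamma(K,\Y)=\Y$ for all $\Y\neq\emptyset$.
\item[] \textbf{Example 2:} Every external choice revision has $\emptyset*\emptyset=\emptyset$ and $\{\bot\}*\emptyset=\{\bot\}$. In classical logic the first outcome is consistent, and $[S,N]=\{\emptyset\}$ in both cases.
\end{enumerate}

\section{Conclusions}\label{concl}

The two representation theorems come from the same two facts, Observations~\ref{con} and~\ref{exp}. They differ mainly in the values prescribed to the contraction: the internal construction must take $K$ to $K\cap(K*A)$, and the external one must take $K\cup(K*A)$ to $K*A$. The proof also explains Example 1: being unified imposes no constraint on empty remainder sets, whereas the original strong Uniformity does. We have kept the original restriction of the internal theorem to consistent bases and finite inputs, and have not treated the derived operations of making up one's mind.

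\section*{Appendix: proofs}

\begin{proof}[Proof for Theorem \ref{thint}]
For consistent $K$ and finite $A$, put $R=K\cap(K*A)$ and $\F=[K,\bigvee A]$. The members of $\F$ are the subsets of $K$ that are consistent with some member of $A$. So $\F\neq\emptyset$ iff $\emptyset\neq A\not\equiv\{\bot\}$. By Observation~\ref{dict}, we may apply Observation~\ref{con} to the list
\begin{equation}\label{int}
K\cco n(A)=R\qquad\text{for all consistent $K$ and finite $A$.}
\end{equation}
For this list, (b) is relevance and (c) is uniformity.

\medskip\noindent
\emph{1. From left to right:} Let $K*A=Q\pex A$, where $Q=K\cco n(A)\subseteq K$. Inclusion and success pass from $\pex$ to $*$. If $A$ meets $K$, then $K\in\F$ because $K$ is consistent, so $Q=K$ and $K*A=K\pex A$. This gives coincidence, and also $Q=R$ in this case. If $A$ does not meet $K$, then $Q=R$ follows from $Q\subseteq K*A\subseteq Q\cup A$. So (\ref{int}) holds, and with it (a), relevance and uniformity.

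By (a), the family $[R,\bigvee A]$ either contains $R$ or is empty. Either way $R\cco n(A)=R$, so $R*A=R\pex A=K*A$, which is iteration. For consistency, let $A\not\equiv\{\bot\}$. If $A=\emptyset$, then $K*A\subseteq K$. Otherwise (a) gives a consistent member $R\cup\{\psi\}$ of $R\psum A$, so $R\pex A$ is consistent.

\smallskip\noindent
\emph{From right to left:} If $\F\neq\emptyset$, then $K*A$ is consistent and meets $A$, so $R\in\F$. Thus (a)--(c) hold, and some choice contraction satisfies (\ref{int}). If $K\psum A$ has a consistent member, then $K\in\F$, so $R=K$ by (\ref{int}), and $K\cup(K*A)=K*A$ is consistent. We may therefore take the partial expansion of Observation~\ref{exp}.2 to be consistency-preserving. By iteration,
\[(K\cco n(A))\pex A=R\cup(R*A)=R\cup(K*A)=K*A.\]

\medskip\noindent
\emph{2.} By part 1, the contractions that occur in representations of $*$ are exactly those satisfying (\ref{int}). All partial expansions are unified, so $*$ is unified iff (d) holds.

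Assume (d) and the hypotheses of redundancy. No member of $[K\cup Z,\bigvee A]$ meets $Z$, so this family equals $[K,\bigvee A]$, which is non-empty. By (d), the pairs $(K\cup Z,A)$ and $(K,A)$ have the same $R$. By iteration, both outcomes are $R*A$.

Conversely, assume redundancy, and let $(K_1,A_1)$ and $(K_2,A_2)$ have the same $\F\neq\emptyset$. Every member of $\F$ lies within $U=K_1\cap K_2$. So for $i=1,2$ we have $[U,\bigvee A_i]=\F$ and, by (a), $R_i\subseteq U$. Each $\varphi\in K_i\setminus U$ has $\{\varphi\}\notin\F$ and hence refutes every member of $A_i$. Redundancy gives $K_i*A_i=U*A_i$, whence $R_i=U\cap(U*A_i)$. Uniformity for the base $U$ now gives $R_1=R_2$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thext}]
Put $R=K*A$ and $\F=[S,N]$. Then $N\subseteq R\subseteq S$ and $S\setminus R=K\setminus R$. By Observation~\ref{dict}, we may apply Observation~\ref{con} to the list
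\begin{equation}\label{ext}
S\pco n(N)=R\qquad\text{for all $(K,A)$ with $N\neq\emptyset$.}
\end{equation}
The family $\F$ is non-empty iff $N$ is consistent, and a set between $R$ and $S$ belongs to $\F$ iff it is consistent. Also, $N\neq\emptyset$ iff $K\neq S$. So (a) is Consistency, (b) is Relevance for the pairs with $N\neq\emptyset$, and (c) is Uniformity. Given inclusion, confirmation says precisely that $R=K$ whenever $N=\emptyset$. It therefore makes Relevance vacuous for the remaining pairs.

\medskip\noindent
\emph{1. From left to right:} Let $R=E\pco n(E\setminus K)$, where $E=K\pex A$. We claim that $E\setminus K\subseteq R\subseteq E$. If the remainder set is empty, then $R=E$. Otherwise it is $\max[E,E\setminus K]$. Adding $E\setminus K$ to a member of $[E,E\setminus K]$ yields a member, so each maximal member includes $E\setminus K$, and the claim follows.

Since $K\subseteq E$, the claim gives $E=S$ and $E\setminus K=N$. So (\ref{ext}) holds, and with it (a)--(c). Inclusion follows from $R\subseteq E\subseteq K\cup A$. If $N=\emptyset$, then $R=E=K$, which gives confirmation. Success holds because either $\emptyset\neq N\subseteq A\cap R$ or $R=K\pex A$. Coincidence passes from $\pex$ to $*$ because $K$ and $E$ determine $R$.

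\smallskip\noindent
\emph{From right to left:} Observation~\ref{exp}.2 gives a partial expansion with $K\pex A=S$, and hence $(K\pex A)\setminus K=N$. Observation~\ref{con} gives a package contraction satisfying (\ref{ext}). Together they produce $R$ when $N\neq\emptyset$. When $N=\emptyset$ they produce $K\pco n(\emptyset)=K$, which is $R$ by confirmation.

\medskip\noindent
\emph{2.} By part 1, the contractions that occur in representations of $*$ are exactly those satisfying (\ref{ext}). So again $*$ is unified iff (d) holds. For $N\neq\emptyset$, Consistency and $N\subseteq R$ show that $\F\neq\emptyset$ iff $R$ is consistent. Thus (d) is strong Uniformity for the pairs with $N_1,N_2\neq\emptyset$.

The other instances hold for every external choice revision. Indeed, if $N=\emptyset$ and $R$ is consistent, then $R=S$ and $\max\F=\{R\}$. Together with (\ref{ext}), this shows that every consistent outcome is the intersection of a non-empty subset of its $\max\F$. So if both outcomes are consistent, $\F_1=\F_2$ and, say, $N_1=\emptyset$, then $\max\F_2=\{R_1\}$ and $R_2=R_1$.
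\end{proof}

\end{document}
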